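# The Exact Amount of Forced Exploration in Structured Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandits with Gaussian or Bernoulli rewards whose means lie in a known set. The Graves–Lai regret lower bound gives zero weight to some arms, yet generic optimal strategies keep pulling them. For the unimodal structure this is known to be avoidable. We determine how many such pulls an asymptotically optimal strategy needs, for every structure definable from polynomials and exponentials. The least possible number is either bounded, or unbounded with arbitrarily slow growth, or an iterated logarithm: $\log\log T$, $\log\log\log T$, and so on. A criterion on the structure decides between these regimes, and all of them occur. In the last regime we identify the exact constant at every configuration. We assume neither continuity of the lower bound nor uniqueness of the best arm or of the optimal allocation. In particular, forced exploration can be removed from linear and logistic bandits, but not from Lipschitz bandits.

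## 1 Introduction

The multi-armed bandit model goes back to Thompson (1933) and Robbins (1952). A learner faces a set $\mathcal A$ of $K$ arms with unknown means $\mu=(\mu_a)_{a\in\mathcal A}\in\Theta^{\mathcal A}$. At each step it pulls an arm and observes an independent reward from that arm. Here rewards are either Gaussian with variance $1$ ($\Theta=\mathbb R$) or Bernoulli ($\Theta=(0,1)$). If $N_a(T)$ is the number of pulls of arm $a$ up to time $T$, the regret is
$$R(\mu,T)=\sum_{a\in\mathcal A}\Delta_a\,\mathbb E_\mu[N_a(T)],\qquad \Delta_a=\mu^\star-\mu_a,\quad \mu^\star=\max_a\mu_a .$$
The learner knows a set $\mathcal D\subseteq\Theta^{\mathcal A}$ of configurations, called the structure, that contains $\mu$. Lai and Robbins (1985) found the optimal growth of the regret in the absence of structure. Agrawal et al. (1989) and Graves and Lai (1997) extended the bound to general structures. It is then the value of a program that prescribes about $\eta_a\log T$ pulls of each sub-optimal arm $a$, and many of the weights $\eta_a$ may vanish.

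**Structured configurations.** The program depends on the unknown means. The usual remedy is forced exploration: arms are pulled at some minimal rate, whatever their weight, so that the program can be estimated. Lattimore and Szepesvári (2017) do this for linear bandits, and OSSB (Combes et al., 2017) does it for general structures. Other generic strategies are due to Van Parys and Golrezaei (2020), Degenne et al. (2020), Dong and Ma (2022) and Wagenmaker and Foster (2023). Some replace the schedule by optimism or adaptive sampling. To our knowledge, none is known to pull the zero-weight arms as rarely as possible.

**Forced exploration.** For unimodal bandits (Combes and Proutière, 2014), Saber et al. (2020a) showed that their strategy IMED-UB is optimal and pulls the zero-weight arms a bounded number of times in expectation. They left open the status of forcing for other structures, and kept a sparing form of it for graph-structured bandits (Saber et al., 2020b).

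The closest general work is that of Jun and Zhang (2020) on finite structures. Their strategy CROP is optimal up to a constant factor and has bounded regret whenever this is possible, a question studied earlier by Lattimore and Munos (2014). CROP spends order $\log\log T$ pulls on separating configurations whose optimal allocations conflict, and Jun and Zhang show that such a term cannot be avoided in general. This idea of conflict is the ancestor of our program (2).

**Definable structures.** Our lower bounds hold for every $\mathcal D$. For the upper bounds we assume that $\mathcal D$ is *definable*. This means that it is described by a finite formula built from real constants, $+$, $\times$, $\exp$, $<$, logical connectives and quantifiers over the reals. Finite, unimodal, multimodal, Lipschitz, concave, sparse, linear, logistic and low-rank structures are all definable.

**Goal.** A forcing rule can be hidden inside an index, so we measure behaviour instead. The *waste* of a strategy is its expected number of pulls of the sub-optimal arms that no solution of the program uses. We ask for the least waste compatible with asymptotic optimality.

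**Contributions.** We answer this question for every definable structure (Corollary 11).

- Bounded waste is possible exactly when every configuration has a *certificate*: a set of useful arms whose means alone prove that no other arm is needed.
- Otherwise an integer that we call the *depth* of the structure decides. At infinite depth, the waste must be unbounded but may grow arbitrarily slowly.
- At depth $k$, the optimal waste is $w_k(\mu)$ times the $(k+1)$-fold logarithm of $T$, where $w_k$ is the value of a second program of Graves–Lai type. One strategy attains this constant at all configurations.

The same strategy has bounded regret wherever a consistent strategy can (Corollary 12). This removes both the constant factor and the finiteness assumption from that guarantee of CROP. Section 5 treats standard structures and shows that all regimes occur. The results are asymptotic, and we make no claim that the strategy is practical.

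**Notations.** We write $\mathcal A^\star(\mu)$ for the set of optimal arms and $\mathrm{KL}(x|y)$ for the Kullback–Leibler divergence between the reward laws with means $x$ and $y$. For $S\subseteq\mathcal A$ and $Z\subseteq\mathcal D$, let $\mu_S=(\mu_a)_{a\in S}$ and $Z_S=\{\mu_S:\mu\in Z\}$. The notation $\lambda\sim_S\mu$ means that $\lambda\in\mathcal D$ and $\lambda_S=\mu_S$. Norms are sup norms. We set $\ell_0(T)=T$ and $\ell_{j+1}(T)=\log\ell_j(T)$ for large $T$. We use the conventions $\inf\emptyset=\infty$ and $0\times\infty=0$.

## 2 Lower bounds

We first recall the regret lower bound, together with its restriction to a subset of arms.

**Definition 1 (Consistent strategy).** A strategy is consistent if $R(\mu,T)=o(T^\alpha)$ for all $\mu\in\mathcal D$ and $\alpha>0$.

Let $S\subseteq\mathcal A$ be non-empty, $m=\max_{a\in S}\mu_a$ and $A=\{a\in S:\mu_a=m\}$. Define
$$c_S(\mu)=\inf_{\eta\ge0}\Big\{\sum_{a\in S\setminus A}\eta_a(m-\mu_a):\ \sum_{a\in S\setminus A}\eta_a\mathrm{KL}(\mu_a|\lambda_a)\ge1\ \text{ for all }\lambda\sim_A\mu\text{ with }\lambda^\star>m\Big\}.\tag{1}$$
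We write $c(\mu)=c_{\mathcal A}(\mu)$, and call the solutions for $S=\mathcal A$ *optimal allocations*.

**Proposition 2 (Graves and Lai, 1997).** Every consistent strategy satisfies $\liminf_T R(\mu,T)/\log T\ge c(\mu)$ for all $\mu\in\mathcal D$.

**Remark 3.** The following facts are used throughout.

1. $c(\mu)$ is finite, since $\eta_a=1/\mathrm{KL}(\mu_a|\mu^\star)$ is feasible.
2. $c_S(\mu)$ depends only on $\mu_S$. If it is finite, it is attained, because the feasible set is closed and the costs are positive.
3. If $c_S(\mu)<\infty$, every $\lambda\sim_S\mu$ has $\lambda^\star=m$, since otherwise its constraint would read $0\ge1$. In particular $m=\mu^\star$.
4. Consequently a feasible $\eta$, extended by zeros, stays feasible for every $S'\supseteq S$. Thus $c_S(\mu)\ge c_{S'}(\mu)\ge c(\mu)$.

**Definition 4 (Waste).** A strategy is *optimal* if $\limsup_T R(\mu,T)/\log T\le c(\mu)$ for all $\mu\in\mathcal D$. An arm is *useful* at $\mu$ if it belongs to $\mathcal A^\star(\mu)$ or has positive weight in some optimal allocation, and *useless* otherwise. With $U(\mu)$ the set of useful arms, the *waste* is
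$$W(\mu,T)=\sum_{a\notin U(\mu)}\mathbb E_\mu[N_a(T)].$$

The next definition has the following motivation. Before pulling an arm $\log T$ times, the learner should know that it is useful, with error probability about $1/\log T$. This takes order $\log\log T$ pulls of other arms. Those pulls are not wasted if these other arms are useful, but that must be checked in turn.

**Definition 5 (Certificates, chains and depth).** Let $\mu\in\mathcal D$.

- $S$ is *sufficient* at $\mu$ if $c_S(\mu)=c(\mu)$.
- $S'$ *protects* $S$ at $\mu$ if $S\subseteq U(\lambda)$ for all $\lambda\sim_{S'}\mu$.
- $S$ is a *certificate* at $\mu$ if it protects itself at $\mu$ and is sufficient at every $\lambda\sim_S\mu$. We then call $\mu$ *certified*.
- A *$k$-chain* at $\mu$ is a sequence $S_1\subseteq\dots\subseteq S_k\subseteq U(\mu)$ such that, at $\mu$, the set $S_1$ is sufficient and $S_{j+1}$ protects $S_j$ for all $j<k$.

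The *depth* of $\mathcal D$ is the supremum of the integers $k$ such that every configuration has a $k$-chain.

The set $U(\mu)$ is always sufficient, so the depth is at least $1$. If $\mu$ has a $k$-chain, we define
$$w_k(\mu)=\min_{k\text{-chains}}\ \inf_{\zeta\ge0}\Big\{\sum_{a\notin U(\mu)}\zeta_a:\ \sum_{a\notin U(\mu)}\zeta_a\mathrm{KL}(\mu_a|\lambda_a)\ge1\ \text{ for all }\lambda\sim_{U(\mu)}\mu\text{ with }S_k\not\subseteq U(\lambda)\Big\}.\tag{2}$$
This value lies in $[0,\infty]$ and is attained when finite.

**Theorem 6 (Lower bounds on the waste).** Consider any structure $\mathcal D$, an optimal strategy and $\mu\in\mathcal D$.

1. Suppose that with positive $\mathbb P_\mu$-probability the set of arms pulled infinitely often equals $S$. Then $S$ is sufficient at every $\lambda\sim_S\mu$. If moreover the waste is bounded in $T$ at every configuration, then $S$ is a certificate at $\mu$.
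2. Let $k\ge1$ and suppose that $W(\lambda,T)=o(\ell_k(T)^\alpha)$ for all $\lambda\in\mathcal D$ and $\alpha>0$. Then $\mu$ has a $k$-chain, and
$$\liminf_{T\to\infty}\frac{W(\mu,T)}{\ell_{k+1}(T)}\ge w_k(\mu).$$

The proof is in Appendix A. The hypothesis of part 2 plays the role that consistency plays in Proposition 2.

**Remark 7.** We have $w_k(\mu)=0$ exactly when (2) has no constraint for some chain, that is, when $U(\mu)$ protects $S_k$. This is equivalent to the existence of a $(k+1)$-chain at $\mu$. Hence at finite depth $k$, the function $w_k$ is not identically zero.

Moreover, a $(K+1)$-chain has two equal consecutive sets, and such a set is sufficient and protects itself. Repeating it gives chains of every length. So the depth is either at most $K$ or infinite. It is infinite exactly when every configuration has a sufficient set that protects itself.

## 3 A strategy with minimal forced exploration

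From now on $\mathcal D$ is definable. We cut it into finitely many pieces and attach a plan to each. The strategy, Try-and-Guard, runs the plans in turn and abandons a plan as soon as one of its checks fails. Exploiting only after a likelihood test is a classical scheme (Graves and Lai, 1997; Combes et al., 2017; Degenne et al., 2020). What is specific here is that each check looks at a prescribed subset of arms and runs on its own clock.

**Notations.** For an integer $u\ge2$, let
$$h(u)=\max\{3,\lceil\log u\,\log\log u\rceil\},\qquad \rho(u)=\sqrt{10\log(u)/h(u)}.$$
The increments of $h$ are $0$ or $1$, we have $h(u)\le u$ for $u\ge3$, and $\rho(u)\to0$.

Each check keeps its own samples. Within a check, $\hat\mu_a^s$ is the mean of the first $s$ samples of arm $a$. *Reading* $\hat\mu_a^s$ triggers whatever pulls are still missing.

### 3.1 Tests and guards

Membership in a definable set can be decided from approximate values, even on the boundary of the set. Tests of this kind go back to Cover (1973) and Dembo and Peres (1994).

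**Lemma 8 (Membership rule).** For each definable $X\subseteq\mathbb R^A$ there is a rule that answers "in" or "out" to a pair $(y,\rho)$ and has the following property. For every $x\in\mathbb R^A$ there is $\rho_x>0$ such that, whenever $\|y-x\|\le\rho\le\rho_x$, the answer is "in" if and only if $x\in X$.

Lemmas 8 and 9 are proved in Appendix B. Fix a non-empty definable set $Z\subseteq\mathcal D$.

> **Algorithm 1: test on $A$, at level $u\ge3$**
>
> Read $y=(\hat\mu_a^{h(u)})_{a\in A}$. Accept if the rule for $Z_A$ answers "in" to $(y,\rho(u))$. Otherwise reject.

A *guard* is specified by sets $A\subseteq S$, a definable set $\Lambda\subseteq\mathcal D$ of configurations to be excluded, and a map $\eta:Z_S\to[0,\infty)^B$, where $B=S\setminus A$. For $y\in\Theta^A$, $x\in\Theta^B$ and $\beta\in[0,\infty)^B$, put
$$\Phi(y,x,\beta)=\min\Big\{1,\ \inf_{\lambda\in\Lambda,\ \lambda_A=y}\ \sum_{a\in B}\beta_a\mathrm{KL}(x_a|\lambda_a)\Big\}.\tag{3}$$
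The guard is *admissible* for $Z$ if the following hold:

- $\eta$ is continuous on $Z_S$;
- $\Phi(x_A,x_B,\eta(x))=1$ for all $x\in Z_S$;
- the restriction of $\Phi$ to $Z_A\times\Theta^B\times[0,\infty)^B$ is lower semicontinuous.

> **Algorithm 2: guard $(A,S,\Lambda,\eta)$, at level $u\ge3$, with $v=\lceil\log u\rceil$**
>
> 1. Run Algorithm 1 on $A$, and reject if it rejects. Let $\hat\Lambda=\{\lambda\in\Lambda:\lambda_A\in Z_A,\ \|\lambda_A-y\|\le\rho(u)\}$.
> 2. Read $\hat x=(\hat\mu_a^{h(v)})_{a\in S}$. Let $\tilde x$ be the first point of a fixed dense sequence in $Z_S$ with $\|\tilde x-\hat x\|\le\operatorname{dist}(\hat x,Z_S)+1/v$. Set $\hat\eta_a=\min\{\eta_a(\tilde x),v\}$.
> 3. For $z=v,\dots,2v$: set $s_a=\max\{h(v),\lceil z\hat\eta_a\rceil\}$ and read $\hat\mu_a^{s_a}$ for $a\in B$. Accept and exit if
> $$\sum_{a\in B}s_a\mathrm{KL}(\hat\mu_a^{s_a}|\lambda_a)\ge v+\sqrt v\quad\text{for all }\lambda\in\hat\Lambda .$$
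> 4. Reject.

A call reads at most $h(u)$ samples of each arm of $A$, and at most $2v^2$ samples of each arm of $B$.

### 3.2 Plans

To each $\mu\in\mathcal D$ we assign a type, an integer $r$ and sets $S_1\subseteq\dots\subseteq S_{r+1}$.

- **Type I** ($\mu$ is certified). Take $r=1$, and let $S_1=S_2$ be a certificate.
- **Type II** ($\mu$ is not certified and the depth is infinite). Take $r=2$. Let $S_1=S_2$ be a sufficient set that protects itself, and let $S_3=\mathcal A$.
- **Type III** ($\mu$ is not certified and the depth is $k<\infty$). Take $r=k+1$, and let $S_1,\dots,S_k$ be a chain attaining the minimum in (2). Let $S_{k+1}=U(\mu)$ if $w_k(\mu)<\infty$, and $S_{k+1}=\mathcal A$ otherwise. Let $S_{k+2}=\mathcal A$.

In all types we set $A=\mathcal A^\star(\mu)\cap S_1$. The *first guard* is $(A,S_1,\Lambda_1,\eta)$, where
$$\Lambda_1=\{\lambda\in\mathcal D:A\not\subseteq\mathcal A^\star(\lambda)\}$$
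and $\eta(\mu_{S_1})$ solves (1) for $S=S_1$. Type III also has a *second guard* $(S_{k+1},\mathcal A,\Lambda_2,\zeta)$, where
$$\Lambda_2=\{\lambda\in\mathcal D:S_k\not\subseteq U(\lambda)\}$$
and $\zeta(\mu)$ solves (2) for the chosen chain. When $S_{k+1}=\mathcal A$, the vector $\zeta$ is empty.

**Lemma 9 (Finitely many plans).** These choices can be made so that $\mathcal D$ is partitioned into finitely many definable pieces $Z$, on each of which the type and the sets are constant and the guards are admissible.

A *clock* is a sequence of integers $3\le u(n)\le n$, indexed by $n\ge3$, that has increments $0$ or $1$ and tends to infinity. We take $u_1(n)=n$. In type III we take $u_{j+1}=h\circ u_j$. In type II we are given a positive function $g(T)\to\infty$, and take a clock $u_2$ slow enough that $u_2(\lceil\log T\rceil)=o(g(T))$.

### 3.3 The Try-and-Guard strategy

> **Algorithm 3: Try-and-Guard**
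>
> For $i=3,4,\dots$, and for each piece $Z$ in turn, run the following *attempt* $(Z,i)$ with fresh samples until it stops.
>
> In rounds $n=i,i+1,\dots$:
> 1. Call the first guard at level $\lfloor e^n\rfloor$ (so that $v=n$).
> 2. For $j=1,\dots,r$, call *test $j$*, the test on $S_{j+1}$, at level $u_j(n)$.
> 3. In type III, call the second guard at level $u_k(n)$.
> 4. If any call rejected, stop. Otherwise pull a fixed arm of $A$ exactly $\lfloor e^n\rfloor$ times.

### 3.4 Asymptotic optimality of Try-and-Guard

We can now state the main result.

**Theorem 10 (Upper bounds).** Let $\mathcal D$ be definable. Then Try-and-Guard is optimal, and its waste is bounded at every certified configuration. Moreover, for every $\mu\in\mathcal D$:

1. if the depth is infinite, then $W(\mu,T)=o(g(T))$;
2. if the depth is $k<\infty$, then $W(\mu,T)\le\ell_{k+1}(T)^{1+o(1)}$ and $\displaystyle\limsup_{T\to\infty}\frac{W(\mu,T)}{\ell_{k+1}(T)}\le w_k(\mu)$.

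Combining Theorems 6 and 10 with Remark 7 gives the classification.

**Corollary 11 (Classification).** Every definable structure is in exactly one of the following regimes.

1. *Every configuration is certified.* Then some optimal strategy has bounded waste at every configuration.
2. *The depth is infinite and some configuration is not certified.* Then every optimal strategy has unbounded waste at some configuration. For every $g\to\infty$, some optimal strategy has waste $o(g(T))$ at all configurations.
3. *The depth is $k<\infty$.* Then $w_k\not\equiv0$, and some optimal strategy satisfies
$$\lim_{T\to\infty}\frac{W(\mu,T)}{\ell_{k+1}(T)}=w_k(\mu)\qquad\text{for all }\mu\in\mathcal D .$$
An optimal strategy that beats this constant at one configuration wastes, at some configuration, at least a fixed positive power of $\ell_k(T)$ for infinitely many $T$.

**Corollary 12 (Bounded regret).** On a definable structure, Try-and-Guard has bounded regret at every $\mu$ with $c(\mu)=0$. No consistent strategy has bounded regret at any other configuration.

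*Proof.* If $c(\mu)=0$, then $S=\mathcal A^\star(\mu)=U(\mu)$ has $c_S(\mu)=0$. By Remark 3, every $\lambda\sim_S\mu$ has $S\subseteq\mathcal A^\star(\lambda)$ and $c(\lambda)=0=c_S(\lambda)$. So $S$ is a certificate, and the waste, which here counts all sub-optimal pulls, is bounded. The second claim is Proposition 2. ∎

The criterion takes a simple form when the optimal allocation is unique. Forced exploration is then avoidable exactly when the means of the useful arms determine the regret lower bound.

**Corollary 13 (Unique allocation).** Let $\mathcal D$ be definable and let $\mu$ have a unique optimal allocation. Some optimal strategy has bounded waste at $\mu$ if and only if
$$c(\lambda)=c(\mu)\quad\text{for all }\lambda\sim_{U(\mu)}\mu .\tag{4}$$
Whether or not (4) holds, $w_1(\mu)<\infty$.

*Proof.* Write $U=U(\mu)$ and let $\eta$ be the allocation. If the waste is bounded at $\mu$, Theorem 6 gives a set $S\subseteq U$ with $c(\lambda)=c_S(\lambda)=c_S(\mu)=c(\mu)$ for all $\lambda\sim_S\mu$. This implies (4). Conversely, assume (4). By Remark 3, at each $\lambda\sim_U\mu$ the arms of $\mathcal A^\star(\mu)$ are optimal and $\eta$ is an optimal allocation. So $U$ is a certificate, and Theorem 10 applies.

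For the last claim, let $\lambda^n\sim_U\mu$ tend to $\mu$. For large $n$, $\lambda^n$ has the same optimal arms as $\mu$, and $c(\lambda^n)\le c_U(\lambda^n)=c(\mu)$. Optimal allocations of the $\lambda^n$ are therefore bounded. Each of their limit points is feasible at $\mu$ with cost at most $c(\mu)$, so it equals $\eta$. Hence $U\subseteq U(\lambda^n)$ for large $n$. For the chain $S_1=U$, the configurations appearing in (2) thus stay at positive distance from $\mu$, and a large constant vector $\zeta$ is feasible. ∎

## 4 Try-and-Guard analysis

We first show that tests and guards are reliable. We then bound the cost of a single attempt, and finally sum over attempts.

### 4.1 Notations

Fix $\mu\in\mathcal D$. The letter $C$ denotes constants that do not depend on $i$, $u$ or $T$, and $C_\varepsilon$ may also depend on $\varepsilon$. We draw the samples of each check in advance, so the outcome of a call at level $u$ is defined even if the call is never made.

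For a given check, call $u\ge2$ *accurate* if $|\hat\mu_a^s-\mu_a|\le\rho(u)$ for all arms $a$ and all $s\ge h(u)$. By Lemma 23 in Appendix C, this fails with probability at most $2Ku^{-5}$. Let $\sigma\ge2$ be the least integer such that all $u\ge\sigma$ are accurate. Then $\mathbb P(\sigma>u)\le Cu^{-4}$, so $\mathbb E[\sigma^2]<\infty$.

### 4.2 Reliable tests and guards

**Lemma 14 (Reliable checks).** Consider an admissible guard $(A,S,\Lambda,\eta)$, or a test on $A$ (in which case set $S=A$ and $\Lambda=\emptyset$).

1. If $\mu_A\notin Z_A$, the call at level $u$ accepts with probability at most $Cu^{-5}$.
2. If $\mu\in\Lambda$, it accepts with probability at most $C/(u\log^2u)$.
3. If $\mu_S\in Z_S$, then for each $\varepsilon>0$ there is a random variable $\sigma_\varepsilon$ with $\mathbb E[\sigma_\varepsilon^2]<\infty$ such that all calls with $\lceil\log u\rceil\ge\sigma_\varepsilon$ accept. Moreover, the calls at levels up to $u$ together pull each $a\in S\setminus A$ at most $(\eta_a(\mu_S)+\varepsilon)\lceil\log u\rceil+2\sigma_\varepsilon^2$ times.

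*Proof.* 1. By Lemma 8, the call rejects whenever $u$ is accurate and exceeds a constant.

2. By part 1 we may assume $\mu_A\in Z_A$. If $u$ is accurate, then $\mu\in\hat\Lambda$. Acceptance then requires $\sum_{a\in B}s_a\mathrm{KL}(\hat\mu_a^{s_a}|\mu_a)\ge v+\sqrt v$ for some $s\in\{1,\dots,2v^2\}^B$. By Lemma 23 and a union bound, the call accepts with probability at most
$$2Ku^{-5}+(2v^2)^K(4v)^Ke^{1-v-\sqrt v}\le\frac{C}{u\log^2u}.$$

3. Let $x=\mu_S$, and suppose $v\ge\sigma$, so that both $u$ and $v$ are accurate. Below, $o(1)$ denotes terms bounded by deterministic quantities that vanish as $v\to\infty$.

For large $v$, step 1 passes by Lemma 8. We have $\|\tilde x-x\|\le2\rho(v)+1/v$, so $\hat\eta=\eta(x)+o(1)$ by continuity. Every mean read in step 3 is within $\rho(v)$ of the true mean. Every $\lambda\in\hat\Lambda$ satisfies $\lambda_A\in Z_A$ and $\|\lambda_A-x_A\|\le2\rho(u)$. Lower semicontinuity of $\Phi$ at $(x_A,x_B,\eta(x))$ now gives, uniformly in $z$ and $\lambda\in\hat\Lambda$,
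$$\sum_{a\in B}s_a\mathrm{KL}(\hat\mu_a^{s_a}|\lambda_a)\ \ge\ z\,\Phi\big(\lambda_A,(\hat\mu_a^{s_a})_{a\in B},\hat\eta\big)\ \ge\ (1-o(1))z.$$
So for $v$ larger than some constant $v_\varepsilon$, the call accepts at some $z\le(1+o(1))v$, with $s_a\le(\eta_a(x)+\varepsilon)v$. Take $\sigma_\varepsilon=\max\{\sigma,v_\varepsilon\}$. Calls with $v<\sigma_\varepsilon$ read at most $2\sigma_\varepsilon^2$ samples of each $a\in B$. ∎

### 4.3 Bounds for a single attempt

Consider attempt $(Z,i)$ run on its own. Let $\tau\in[i,\infty]$ be its last round, and let $q_{Z,i}=\mathbb P(\tau=\infty)$. We say that test $j$ is *false* if $\mu_{S_{j+1}}\notin Z_{S_{j+1}}$.

**Lemma 15 (Stopping).**

1. If test $j$ is false, then $\mathbb E[u_j(\tau)^2]\le i^2+C$. In particular $q_{Z,i}=0$.
2. If $\mu\in\Lambda_1$, then $\mathbb E[e^\tau]\le e^i+C$.
3. In type III, if $\mu\in\Lambda_2$, then $\mathbb E[u_k(\tau)]\le i+C$.
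4. If $\mu\in Z$, then $q_{Z,i}\to1$ as $i\to\infty$.

*Proof.* A clock skips no value. So for $u\ge u_j(i)$, the event $u_j(\tau)>u$ implies that the checks on clock $u_j$ accept at level $u$. Parts 1 and 3 follow from Lemma 14, because $\sum(2u+1)u^{-5}$ and $\sum1/(u\log^2u)$ converge. For part 2, Lemma 14 gives $\mathbb P(\tau>n)\le Ce^{-n}n^{-2}$ for $n\ge i$. For part 4, the initial levels of all checks tend to infinity with $i$, and part 3 of Lemma 14 applies to each check. ∎

Let $R_{Z,i}(T)$ and $W_{Z,i}(T)$ be the regret and the waste of the attempt over its first $T$ pulls. We take $T\ge8$ and write $L=\lceil\log T\rceil$. These pulls all occur in rounds up to
$$n_T=\min\{\tau,\ i+L\}.$$

**Lemma 16 (Regret of an attempt).** We have $R_{Z,i}(T)\le Ce^i\log T$ and
$$\limsup_{T\to\infty}\frac{R_{Z,i}(T)}{\log T}\le c(\mu)\,q_{Z,i}.$$
If test 1 is false, the expected number of sub-optimal pulls is at most $Ce^i$. Otherwise $A\subseteq\mathcal A^\star(\mu)$.

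*Proof.* Suppose first that test 1 is false. Step 4 and the first guard pull arms of $A$ at most $Ce^\tau$ times. Either all these arms are optimal, or $\mu\in\Lambda_1$ and part 2 of Lemma 15 applies. All other pulls number at most $C\tau^2$, and $\mathbb E[\tau^2]\le i^2+C$. This proves all claims in this case.

Otherwise $\mu_{S_1}\in Z_{S_1}$, so $c_{S_1}(\mu)<\infty$. By Remark 3, $A\subseteq\mathcal A^\star(\mu)$ and $\sum_a\Delta_a\eta_a(\mu_{S_1})=c_{S_1}(\mu)$. Up to round $n$, the tests and the second guard make at most $C\log^2n$ pulls. Part 3 of Lemma 14, applied to the first guard, therefore gives for every $\varepsilon>0$
$$R_{Z,i}(T)\le(c_{S_1}(\mu)+\varepsilon)\,\mathbb E[n_T]+C_\varepsilon .$$
This yields the first bound, and $\mathbb E[n_T]/\log T\to q_{Z,i}$ by bounded convergence.

If $q_{Z,i}>0$, test $r$ is not false. In types II and III this means $\mu\in Z$. In type I it means that $\mu$ agrees with a point of $Z$ on the certificate $S_1$ of that point. In each case $c_{S_1}(\mu)=c(\mu)$. ∎

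Since $\log h(u)\sim\log\log u$, induction on $j$ shows that the clocks of type III satisfy
$$\log u_j(L)\sim\ell_{j+1}(T).\tag{5}$$
Also, every clock satisfies $u_j(n_T)\le i+u_j(L)$.

**Lemma 17 (Waste of an attempt).**

1. If $Z$ has type I or $\mu\notin Z$, then $W_{Z,i}(T)\le Ce^i$.
2. If $\mu\in Z$ and $Z$ has type II, then $W_{Z,i}(T)\le K(i+u_2(L))$.
3. If $\mu\in Z$, $Z$ has type III and $w_k(\mu)=\infty$, then $W_{Z,i}(T)\le3K(i+u_{k+1}(L))$.
4. If $\mu\in Z$, $Z$ has type III and $w_k(\mu)<\infty$, then for every $\varepsilon>0$,
$$W_{Z,i}(T)\le(w_k(\mu)+\varepsilon)\,\mathbb E[\log u_k(n_T)]+C_\varepsilon .$$

*Proof.* By Lemma 16 we may assume that test 1 is not false. Pulls of $A$ are then not wasted.

*Types I and II.* Here $\mu$ agrees on $S_1$ with a point of $Z$ at which $S_1$ protects itself, so $S_1\subseteq U(\mu)$. In type I there is no waste. In type II only test 2 wastes pulls, at most $Ku_2(n_T)$ of them. If $\mu\notin Z$, this test is false and Lemma 15 gives part 1. Otherwise we obtain part 2.

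*Type III, first guard and tests $1,\dots,k-1$.* We sort these pulls into $k$ groups. Group 1 consists of the pulls of $S_1\setminus A$ by the first guard. By Lemma 14 with $\varepsilon=1$, there are at most $C(u_1(\tau)+\sigma_1^2)$ of them. For $2\le j\le k$, group $j$ consists of the pulls of test $j-1$. They lie in $S_j$ and number at most $Ku_j(\tau)$.

Group $j$ causes waste only if $S_j\not\subseteq U(\mu)$, which is impossible when $\mu\in Z$. Suppose that $S_j\not\subseteq U(\mu)$.

- If $j<k$, test $j$ is false, because $S_{j+1}$ protects $S_j$ at every point of $Z$.
- If $j=k$, then $\mu\in\Lambda_2$.

In both cases $\mathbb E[u_j(\tau)]\le i+C$ by Lemma 15. So these groups waste at most $Ci$ pulls on average.

*Type III, tests $k$ and $k+1$ and second guard.* Since $\log u\le Ch(u)$, these three checks make at most $Cu_{k+1}(\tau)^2$ pulls. If $\mu\notin Z$, test $k+1$ is false, and Lemma 15 completes part 1.

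Now let $\mu\in Z$. If $w_k(\mu)=\infty$, then $S_{k+1}=\mathcal A$, and each of the three checks pulls each arm at most $u_{k+1}(n_T)$ times. This is part 3.

If $w_k(\mu)<\infty$, then $S_{k+1}=U(\mu)$ and test $k$ wastes nothing. Write $u=u_k(n_T)$. Test $k+1$ makes at most $Kh(h(u))\le\varepsilon\log u+C_\varepsilon$ pulls. By Lemma 14, the second guard wastes at most $(w_k(\mu)+K\varepsilon)\lceil\log u\rceil+2K\sigma_\varepsilon^2$ pulls. Taking expectations and renaming $\varepsilon$ gives part 4. ∎

### 4.4 Upper bounds on the regret and the waste

*Proof of Theorem 10.* Let $p_{Z,i}$ be the probability that attempt $(Z,i)$ is ever started. This event is independent of the samples of that attempt. Hence
$$R(\mu,T)\le\sum_{Z,i}p_{Z,i}R_{Z,i}(T),\qquad W(\mu,T)\le\sum_{Z,i}p_{Z,i}W_{Z,i}(T).$$
At most one attempt runs forever, so $\sum_{Z,i}p_{Z,i}q_{Z,i}\le1$. By part 4 of Lemma 15, the attempts on the piece containing $\mu$ stop with probability at most $1/4$ once $i$ is large. Therefore $p_{Z,i}\le C4^{-i}$ for every piece $Z$, and
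$$\sum_{Z,i}p_{Z,i}\,e^i<\infty.\tag{6}$$

By (6), Lemma 16 and the reverse Fatou lemma,
$$\limsup_{T\to\infty}\frac{R(\mu,T)}{\log T}\le c(\mu)\sum_{Z,i}p_{Z,i}q_{Z,i}\le c(\mu).$$
So the strategy is optimal.

By (6) and part 1 of Lemma 17, the pieces of type I and the pieces not containing $\mu$ contribute a bounded waste. This settles the case of a certified $\mu$. It remains to bound the contribution of the piece $Z$ containing an uncertified $\mu$.

- In type II it is at most $Cu_2(L)=o(g(T))$.
- In type III with $w_k(\mu)=\infty$ it is at most $Cu_{k+1}(L)$, which is $\ell_{k+1}(T)^{1+o(1)}$ by (5).
- In type III with $w_k(\mu)<\infty$, (5) shows that $\log u_k(n_T)/\ell_{k+1}(T)$ tends to $\mathbf 1\{\tau=\infty\}$. This ratio is at most $Ci$ once $T$ exceeds a constant. By (6), part 4 of Lemma 17 and dominated convergence, $\limsup_T W(\mu,T)/\ell_{k+1}(T)\le w_k(\mu)+\varepsilon$ for every $\varepsilon>0$. ∎

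## 5 Examples

**Proposition 18 (No forced exploration).** Every configuration is certified in each of the following structures:

1. unimodal bandits on a graph, where each arm has a strictly increasing path to the unique best arm;
2. generalized linear bandits $\mu_a=f(\langle x_a,\theta\rangle)$, where $\theta$ ranges over $\mathbb R^d$ and $f:\mathbb R\to\Theta$ is strictly increasing and definable.

*Proof.* 1. Let $a^\star$ be the best arm. Each $\lambda$ appearing in (1) gives some neighbour of $a^\star$ a mean above $\mu^\star$. Conversely, raising a single neighbour just above $\mu^\star$ preserves unimodality. So the unique optimal allocation is $1/\mathrm{KL}(\mu_a|\mu^\star)$ on the neighbours and zero elsewhere, as in Combes and Proutière (2014). Any $\lambda\sim_{U(\mu)}\mu$ has a strict local maximum at $a^\star$. It therefore has the same best arm and the same allocation.

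2. Let $S=U(\mu)$, and suppose that $\lambda\sim_S\mu$ with $\lambda\ne\mu$. The difference $\delta$ of their parameters is orthogonal to $x_a$ for all $a\in S$, but not to some $x_b$. For a suitable real $t$, the parameter $\theta+t\delta$ leaves the means on $S$ unchanged and gives arm $b$ a mean above $\mu^\star$. This contradicts Remark 3. So $\mu_S$ determines $\mu$, and $S$ is a certificate. ∎

Part 1 recovers the asymptotic guarantee of IMED-UB. Part 2 covers linear bandits, logistic bandits and, with $f=\exp$, positive rank-one Gaussian bandits.

**Proposition 19 (Lipschitz bandits need forced exploration).** Take Gaussian arms $0,\dots,4$ at positions $p=(0,6,8,9,12)$, with the structure $|\mu_a-\mu_b|\le|p_a-p_b|$. Its depth is $1$, so the optimal waste has order $\log\log T$. At $\mu=-(0,6,8,7,6)$, arm $3$ is useless, yet every optimal strategy pulls it infinitely often almost surely. Moreover $1/2\le w_1(\mu)<\infty$.

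*Proof.* Consider a configuration whose unique best arm is $0$, with mean $0$. Making arm $b$ better than arm $0$ requires moving each mean $\mu_a$ by at least $(\Delta_a-|p_a-p_b|)_+$. The configurations $(\max\{\mu_a,\varepsilon-|p_a-p_b|\})_a$ achieve this as $\varepsilon\downarrow0$. So, as in Magureanu et al. (2014), the constraints of (1) are
$$\sum_{a=1}^4\eta_a(\Delta_a-|p_a-p_b|)_+^2\ge2,\qquad b=1,\dots,4 .$$
Let $\lambda=-(0,6,8,9,6)$, which differs from $\mu$ only at arm $3$. With rows indexed by $b$, the constraint matrices at $\mu$ and $\lambda$ are
$$\begin{pmatrix}36&36&16&0\\16&64&36&4\\9&49&49&9\\0&16&16&36\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}36&36&36&0\\16&64&64&4\\9&49&81&9\\0&16&36&36\end{pmatrix}.$$

At $\mu$, the vector $\eta=(0,\frac1{18},0,\frac5{162})$ is feasible with cost $\frac{17}{27}$. The dual vector $(\frac4{27},0,0,\frac16)$ has the same value. It weights the columns to $(\frac{16}3,8,\frac{136}{27},6)$, against the costs $(6,8,7,6)$. By complementary slackness $\eta$ is the unique solution, so $U(\mu)=\{0,2,4\}$.

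At $\lambda$, the vector $(0,0,\frac1{18},0)$ and the dual vector $(\frac18,0,0,\frac18)$ both have value $\frac12$. The weighted columns are $(4.5,6.5,9,4.5)$, against the costs $(6,8,9,6)$. So $U(\lambda)=\{0,3\}$.

The only $1$-chain at $\mu$ is $\{0,2,4\}$. For this chain, $\lambda$ imposes $2\zeta_3\ge1$ in (2). Thus $w_1(\mu)\ge1/2$ and the depth is $1$. Finiteness follows from Corollary 13. Finally, no set omitting arm $3$ is sufficient at $\lambda$, so part 1 of Theorem 6 gives the almost sure claim. ∎

**Proposition 20 (All regimes occur).** For every $k\ge1$ there is a definable Gaussian structure of depth $k$ on which $w_k$ is finite. There is also one in regime 2 of Corollary 11.

*Proof.* Take two arms $o,o'$ and $k$ blocks of arms. Block $i$ has arms $s_i,b_i$ and, if $i\ge2$, an arm $t_i$. Let $\delta=1/(k+1)$. The structure consists of the following configurations.

- The configuration $\mu$ has $\mu_o=0$, $\mu_{o'}=-\delta$ and all other means equal to $-1$.
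- For $1\le i\le k$, the configuration $\lambda^i$ is obtained from $\mu$ by giving $b_i$ the mean $-9$ and, if $i<k$, giving $s_{i+1}$ the mean $-2$.
- The set $\Omega$ contains every $\omega$ with $\omega_o=0$, $\omega_{o'}=\delta$ and all other means at most $0$, such that some block has $(\omega_{t_i},\omega_{s_i},\omega_{b_i})=(-3,-3,-1)$ or $\omega_{t_i}=-5$. For block 1 the condition is just $(\omega_{s_1},\omega_{b_1})=(-3,-1)$.

On $\Omega$ we have $c=0$, so these configurations are certified. At $x\in\{\mu,\lambda^1,\dots,\lambda^k\}$, block $i$ contributes to (1) the constraints
$$4\delta^2\eta_{o'}+4\eta_{t_i}+(x_{s_i}+3)^2\eta_{s_i}+(x_{b_i}+1)^2\eta_{b_i}\ge2,\qquad 4\delta^2\eta_{o'}+16\eta_{t_i}\ge2 .$$
For $i=1$, the term in $t_i$ and the second constraint are absent.

Arm $o'$ is useless. Indeed, a unit of its weight costs $\delta$, and can be replaced by weight $\delta^2$ on each of $s_1,t_2,\dots,t_k$ at cost $k\delta^2<\delta$. The program therefore splits into blocks, and we read off the following.

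- Every arm $t_i$ is useful.
- In an unmodified block, $s_i$ is useful and $b_i$ is useless. Some optimal allocation avoids $s_i$ exactly when $t_i$ is present.
- When $b_i$ has mean $-9$, it is useful and $s_i$ is useless, since $64/9>4$.

By Remark 3, no element of $\Omega$ agrees with such an $x$ on a sufficient set. As $b_i\in U(\lambda^i)$, the means on $U(\lambda^i)$ determine $\lambda^i$, which is thus certified.

At $\mu$, the sets $S_j=\{o,t_2,\dots,t_k,s_1,\dots,s_j\}$ form a $k$-chain. Indeed, a configuration $\lambda^i$ that agrees with $\mu$ on $S_{j+1}$ has $i>j$, so it leaves blocks $1,\dots,j$ unmodified.

Conversely, any chain at $\mu$ has $s_1\in S_1$. If $s_j\in S_j$, then $S_{j+1}$ must separate $\mu$ from $\lambda^j$ with a useful arm. This forces $s_{j+1}\in S_{j+1}$ when $j<k$, and is impossible when $j=k$. So the depth is $k$. The only constraint in (2) comes from $\lambda^k$, and $w_k(\mu)=1/32$.

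For regime 2, take $k=1$ but include the arm $t_1$, treating this block like those with $i\ge2$. Then $\{o,t_1\}$ is sufficient at $\mu$ and protects itself, so the depth is infinite. However, $\lambda^1\sim_{U(\mu)}\mu$ and $c(\lambda^1)=\frac{43}{128}<\frac12=c(\mu)$, so $\mu$ is not certified. ∎

## Conclusion

Whether an optimal strategy needs forced exploration depends on the structure. It can be dispensed with exactly when useful arms suffice to verify that no other arm is needed, as in unimodal and linear bandits. Otherwise its least growth is arbitrarily slow or an iterated logarithm, and in the latter case program (2) gives the exact constant. Try-and-Guard relies on a cell decomposition, and its lower-order terms are not explicit. It remains open whether an efficient index strategy in the style of IMED-UB can achieve the same guarantees.

## Appendix A. Proof of Theorem 6

Fix an optimal strategy, $\mu\in\mathcal D$ and $k\ge1$. Under $\mathbb P_\mu$, the array
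$$\xi^T=\big(N_a(T)/\ell_j(T)\big)_{a\in\mathcal A,\ 0\le j\le k+1}$$
takes values in a finite power of the compact space $[0,\infty]$. Every sequence of horizons thus has a subsequence along which the law of $\xi^T$ converges weakly to some law $Q$. All limits below are taken along this subsequence.

For an array $\xi$, let $S_j(\xi)=\{a:\xi_{a,j}>0\}$. A point of the support of $Q$ is a limit of values taken by $\xi^T$. Hence it satisfies $\emptyset\ne S_0\subseteq S_1\subseteq\dots\subseteq S_{k+1}$.

The following lemma applies the change of measure of Lai and Robbins (1985) at each scale.

**Lemma 21 (Change of measure).** Let $\xi$ be in the support of $Q$, let $0\le j\le k$ and $a\in S_j(\xi)$. If $\lambda\in\mathcal D$ satisfies $\mathbb E_\lambda[N_a(T)]=o(\ell_j(T)^\alpha)$ for all $\alpha>0$, then
$$\sum_{b\in\mathcal A}\xi_{b,j+1}\mathrm{KL}(\mu_b|\lambda_b)\ge1 .$$

*Proof.* Suppose that the sum is smaller than some $\beta<1$. Pick $0<\gamma<\xi_{a,j}$ and let
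$$E_T=\Big\{N_a(T)>\gamma\ell_j(T),\quad \sum_bN_b(T)\mathrm{KL}(\mu_b|\lambda_b)<\beta\ell_{j+1}(T)\Big\}.$$
This event says that $\xi^T$ lies in a fixed open neighbourhood of $\xi$. So $\mathbb P_\mu(E_T)\ge2p$ for some $p>0$ and all large $T$.

Choose $\varepsilon>0$ with $\beta'=(1+\varepsilon)\beta<1$. Let $\mathcal L_T$ be the log-likelihood ratio of $\mu$ against $\lambda$ at time $T$. By the strong law of large numbers for each arm with $\mu_b\ne\lambda_b$, there is a $\mathbb P_\mu$-almost surely finite $Y$ such that
$$\mathcal L_T\le(1+\varepsilon)\sum_bN_b(T)\mathrm{KL}(\mu_b|\lambda_b)+Y\quad\text{for all }T .$$
Choose $y$ with $\mathbb P_\mu(Y>y)\le p$. Then
$$\mathbb P_\lambda(E_T)=\mathbb E_\mu[e^{-\mathcal L_T}\mathbf 1_{E_T}]\ge p\,e^{-y}\,\ell_j(T)^{-\beta'} .$$
Hence $\mathbb E_\lambda[N_a(T)]\ge\gamma pe^{-y}\ell_j(T)^{1-\beta'}$, a contradiction. ∎

**The set $S_1$ is $Q$-almost surely sufficient at $\mu$.** By optimality and Fatou's lemma for weak convergence,
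$$\int\sum_b\Delta_b\,\xi_{b,1}\,dQ(\xi)\le c(\mu).\tag{7}$$
Take $\xi$ in the support with $\sum_b\Delta_b\xi_{b,1}<\infty$. At any configuration, an optimal strategy pulls sub-optimal arms $O(\log T)$ times on average. So Lemma 21 with $j=0$ applies to every $\lambda$ at which some arm of $S_0$ is sub-optimal.

Taking $\lambda=\mu$ shows that $S_0\subseteq\mathcal A^\star(\mu)$. The arms of $S_0$ are then sub-optimal at every $\lambda$ appearing in (1) for $S=S_1$. By the lemma, $(\xi_{b,1})_{b\in S_1\setminus\mathcal A^\star(\mu)}$ is feasible for that program, so
$$\sum_b\Delta_b\,\xi_{b,1}\ge c_{S_1}(\mu)\ge c(\mu).$$
By (7), both inequalities are equalities $Q$-almost surely.

**Proof of part 2.** Start from horizons that realize the lower limit of $W(\mu,T)/\ell_{k+1}(T)$. Let $\xi$ be in the support of $Q$, with $S_1$ sufficient. If $1\le j\le k$ and $S_j\not\subseteq U(\lambda)$, the hypothesis and Lemma 21 give
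$$\sum_b\xi_{b,j+1}\mathrm{KL}(\mu_b|\lambda_b)\ge1 .\tag{8}$$
Such a $\lambda$ must therefore differ from $\mu$ on $S_{j+1}$. So $S_{j+1}$ protects $S_j$ for all $1\le j\le k$. In particular $S_k\subseteq U(\mu)$, and $S_1,\dots,S_k$ is a $k$-chain.

By (8) with $j=k$, the vector $(\xi_{b,k+1})_{b\notin U(\mu)}$ either has an infinite entry or is feasible in (2). Its sum is thus at least $w_k(\mu)$. Integrating against $Q$ and applying Fatou's lemma concludes.

**Proof of part 1.** For some integer $M$, the following event $E$ has positive $\mathbb P_\mu$-probability: every arm of $S$ is pulled infinitely often, and every other arm at most $M$ times. This event is determined by the random seed of the strategy, all samples of the arms in $S$, and the first $M$ samples of the other arms. If $\lambda\sim_S\mu$, these data have equivalent laws under $\mu$ and $\lambda$. Hence $\mathbb P_\lambda(E)>0$.

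Now construct $Q$ under $\lambda$ instead of $\mu$. For every $\delta>0$, the closed set $\{\xi:\xi_{a,1}\le\delta\text{ for all }a\notin S\}$ has $Q$-measure at least $\mathbb P_\lambda(E)$. Letting $\delta\downarrow0$ gives $Q(S_1\subseteq S)>0$. Since $S_1$ is almost surely sufficient at $\lambda$, so is $S$, by Remark 3.

Finally, if the waste at $\lambda$ is bounded, then $\mathbb P_\lambda(E)>0$ forces $S\subseteq U(\lambda)$. ∎

## Appendix B. Definability lemmas

The real field with exponentiation is o-minimal (Wilkie, 1996). We use the following standard consequences (van den Dries, 1998, Chapters 3, 4 and 6).

- **(D1)** A definable set is a finite disjoint union of definable *cells*. Given a definable map on the set, the cells can be chosen so that the map is continuous on each.
- **(D2)** A cell of dimension $d$ is locally closed and homeomorphic to an open subset of $\mathbb R^d$.
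- **(D3)** Let $X$ be a definable subset of a cell $J$. The boundary of $X$ relative to $J$ is nowhere dense in $J$. If $X$ has empty interior in $J$, it is a finite disjoint union of cells of smaller dimension.
- **(D4)** A definable family of non-empty sets has a definable selection.

Both divergences are definable. So are all the objects of Section 2, since they are given by first-order formulas.

*Proof of Lemma 8.* By (D1) it suffices to treat a cell $X$: for a finite union, answer "in" when the rule of some cell does. By (D2), the set $F=\overline X\setminus X$ is closed. Answer "in" exactly when
$$\operatorname{dist}(y,X)\le\rho<\operatorname{dist}(y,F).$$
Let $\|y-x\|\le\rho$. If $x\in X$, the answer is "in" once $2\rho<\operatorname{dist}(x,F)$. If $x\in F$, it is always "out". If $x\notin\overline X$, it is "out" once $2\rho<\operatorname{dist}(x,X)$. ∎

**Lemma 22 (Piecewise semicontinuity).** Let $\Lambda$ be definable and let $\Phi$ be given by (3). Then $\Theta^A$ has a finite partition into definable sets $J$ such that the restriction of $\Phi$ to each $J\times\Theta^B\times[0,\infty)^B$ is lower semicontinuous.

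*Proof.* By (D1) it suffices to partition a cell $J$. We use induction on its dimension. Let $J_0$ be the definable set of those $y\in J$ for which the restriction of $\Phi$ fails to be lower semicontinuous at some point $(y,x,\beta)$. The set $J\setminus J_0$ has the required property. By (D3) and induction, it remains to show that $J_0$ has empty interior in $J$.

Let semicontinuity fail at $(y,x,\beta)$. Then there are a number $t<\Phi(y,x,\beta)$, points $(y^n,x^n,\beta^n)\to(y,x,\beta)$ with $y^n\in J$, and $\lambda^n\in\Lambda$ such that
$$\lambda^n_A=y^n\qquad\text{and}\qquad\sum_{a\in B}\beta^n_a\mathrm{KL}(x_a^n|\lambda^n_a)\le t .$$
Let $P=\{a\in B:\beta_a>0\}$. For $a\in P$ the divergences $\mathrm{KL}(x^n_a|\lambda^n_a)$ are bounded, so $\lambda_a^n$ stays in a compact subset of $\Theta$. Along a subsequence, $\lambda^n_P$ converges to some $\bar\lambda\in\Theta^P$ with $\sum_{a\in P}\beta_a\mathrm{KL}(x_a|\bar\lambda_a)\le t$.

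Choose an open box $V\subseteq\Theta^P$ with rational corners that contains $\bar\lambda$ and on which $\sum_{a\in P}\beta_a\mathrm{KL}(x_a|\cdot)<\Phi(y,x,\beta)$. The definable set
$$J_{P,V}=\{y'\in J:\ \text{some }\lambda\in\Lambda\text{ has }\lambda_A=y'\text{ and }\lambda_P\in V\}$$
contains $y^n$ for large $n$ in the subsequence, but does not contain $y$. So $y$ lies on its relative boundary.

There are countably many pairs $(P,V)$. By (D3), $J_0$ is thus covered by countably many nowhere dense subsets of $J$. By (D2) and Baire's theorem, it has empty interior in $J$. ∎

*Proof of Lemma 9.* There are finitely many possible types and tuples of sets, and the configurations for which a given choice is valid form a definable set. Assign to each configuration the first valid choice in a fixed order. This gives a finite definable partition. On each part $Z$, use (D4) to select $\eta$ as a definable function on $Z_{S_1}$ and, in type III, $\zeta$ as a definable function on $Z$.

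We check the condition $\Phi=1$. For the first guard it is feasibility in (1), because a configuration $\lambda\sim_A\mu$ belongs to $\Lambda_1$ exactly when $\lambda^\star>\mu^\star$. For the second guard with $S_{k+1}=U(\mu)$, it is feasibility in (2). With $S_{k+1}=\mathcal A$, the infimum in (3) is over the empty set, since $\mu\notin\Lambda_2$.

Finally, refine $Z$ by the preimages, under the coordinate projections, of the continuity cells of (D1) and of the sets of Lemma 22, for each guard. Continuity and semicontinuity pass to subsets, so the guards are admissible on every resulting piece. ∎

## Appendix C. Concentration lemmas

The following bounds are standard.

**Lemma 23.** For Gaussian or Bernoulli rewards, all $\rho>0$ and $y\ge1$, all $B\subseteq\mathcal A$ and all fixed positive integers $s_0$ and $(s_a)_{a\in B}$,
$$\mathbb P\big(\exists s\ge s_0:|\hat\mu_a^s-\mu_a|>\rho\big)\le2e^{-s_0\rho^2/2},\qquad \mathbb P\Big(\sum_{a\in B}s_a\mathrm{KL}(\hat\mu_a^{s_a}|\mu_a)\ge y\Big)\le(2y)^Ke^{1-y}.$$

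*Proof.* Both families are $1$-sub-Gaussian. So $\exp(\pm\rho s(\hat\mu_a^s-\mu_a)-s\rho^2/2)$ are supermartingales in $s$, and Ville's inequality gives the first bound.

By Chernoff's bound, $X_a=s_a\mathrm{KL}(\hat\mu_a^{s_a}|\mu_a)$ satisfies $\mathbb P(X_a\ge t)\le2e^{-t}$. Hence $\mathbb E[e^{\beta X_a}]\le2/(1-\beta)$ for $0\le\beta<1$. The second bound follows from independence and Markov's inequality with $\beta=1-1/y$. ∎
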